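# When Greedy Dominates: Smoothed Contextual Bandits with General Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm never explores. Still, in linear contextual bandits with slightly perturbed contexts, a batched version of it is known to match the Bayesian regret of every other algorithm up to polylogarithmic factors. We determine how far this phenomenon extends beyond linear rewards.

For any reward class of finite doubling dimension and any context distribution, a single number $\kappa$ decides whether Bayesian greedy is within a constant factor of the optimal policy for all priors, horizons and known costs. This number is finite for *every real-analytic model* with perturbed contexts, including deep tanh networks. For perturbations of size $\rho$, the worst competitive ratio is $\rho^{-2k}$ up to logarithms, where $k$ is an integer determined by the model. With independent perturbations and a mild condition on the prior, greedy has regret $\mathrm{OPT}+O(\mathrm{OPT}^{1-\beta})$ for some $\beta>0$, so exploration cannot improve even the leading constant. Finally, under independent Gaussian perturbations, greedy has regret $T^{1-1/K+o(1)}(\log|\mathcal F|)^{1/K}$ for an *arbitrary* class $\mathcal F$ and $K$ arms, and this rate is tight.

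## 1. Introduction

A system that repeatedly chooses among options for its users, and learns from the outcomes, has to decide whether to explore. Bandit theory says that in general it must. But exploration is paid for by the current user, complicates deployment, and may be impossible when users choose for themselves. The alternative is the *greedy algorithm*, which always takes the option that currently looks best. It fails on simple instances [BHSS23], yet it is hard to beat in large experiments [BAL21].

Smoothed analysis [ST04] offers an explanation. Kannan et al. [KMRWW18] showed that greedy has regret $\tilde O(\sqrt T)$ in linear contextual bandits once the contexts are randomly perturbed. Raghavan, Slivkins, Vaughan and Wu [RSVW23] proved an instance-by-instance guarantee. For every prior, batched Bayesian greedy is within a $\mathrm{polylog}(T)$ factor of any algorithm, up to a small additive term. The question behind their work is when exploration is of no help at all.

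These results do not say whether greedy owes its success to the perturbations or to linearity. The proof in [RSVW23] manufactures the reward of an unobserved context as a linear combination of observed Gaussian rewards, and that step has no nonlinear counterpart. For general reward classes, the known characterization [SXZ25] concerns finite structures and separates only sublinear from linear regret.

### Our contributions

We allow an arbitrary class of reward functions and study greedy with no batching and no warm start.

**A characterization.** The *disparity* $\kappa$ measures how much better the most informative available arm distinguishes two reward functions than the least informative arm does. Fix the number of arms and the dimension of the class. Then the competitive ratio of Bayesian greedy against the optimal policy, in the worst case over priors, horizons and known costs, is $\kappa^2$ up to factors of $\log\kappa$. The upper bound has no additive term and does not depend on the horizon.

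**All analytic models.** Perturbations make $\kappa$ finite whenever the reward is real-analytic in the context and in a compactly supported parameter. This covers generalized linear models, polynomials, and networks built from tanh, GELU or softmax units. No identifiability or Fisher information condition is needed. We also find the exact exponent of the perturbation size in the competitive ratio.

**The exact leading constant.** In the same models, suppose that perturbations are independent across arms and that nearly constant reward functions are not too likely. Then the ratio of greedy's regret to the optimal regret tends to $1$ as the latter grows.

**Arbitrary classes.** Without analyticity the competitive ratio can be polynomial in $T$. Under independent Gaussian perturbations, greedy nevertheless has sublinear regret for every class of moderate metric entropy, even when an adaptive adversary chooses the unperturbed contexts. The exact exponent of $T$ is $1-1/K$. For two arms this matches the best general-purpose exploring algorithms up to a factor $T^{o(1)}$.

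### Map of the paper

Sections 2–5 contain related work, the model, the results, and an overview of the techniques. Section 6 proves the competitive guarantees, Section 7 the lower bounds, and Section 8 the bounds for least squares and arbitrary classes. Three auxiliary lemmas are in the appendix.

## 2. Related Work

### Positive results on the greedy algorithm

The closest paper is [RSVW23]. We take from it the benchmark and the plan of simulating a slowed-down competitor from greedy's data. We dispense with linearity, batching, and the factors of $\log T$. Our results do not literally contain theirs. For analytic classes we assume bounded parameters and perturbations, and our dependence on the number of arms and the dimension is worse.

Regret rates for greedy under diverse contexts appear in [KMRWW18, BBK21, SWB20, KO24], for linear or generalized linear rewards. In particular, Kim and Oh [KO24] obtain polylogarithmic regret. Woodroofe [W79] and Sarkar [S91] proved that the myopic rule is asymptotically Bayes-optimal in discounted one-armed problems with a covariate. Singhvi, Zou and Bhattacharjee [SZB26] prove first-order optimality for linear rewards with an isotropic Gaussian prior and isotropic Gaussian arms, when the horizon is proportional to the dimension.

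Slivkins, Xu and Zuo [SXZ25] characterize sublinear regret of greedy for finite reward structures, with a partial extension to infinite non-contextual ones. Their examples suggest that greedy needs a parametric model to succeed. Theorem 4.4 shows that it does not when the arms share a reward function and receive independent Gaussian perturbations.

### Technical aspects

Comparing experiments by simulation goes back to Blackwell [B53]. Our estimator is the net construction of Le Cam and Birgé [LC73, B83], adapted to sequential data.

Deriving uniform inequalities for analytic families from the Noetherian property is Bautin's idea; see [FY97], and [Br99] for related inequalities. Watanabe [Wa09] uses the same algebra for singular statistical models. Lemma 6.4 belongs to this tradition, and we prove it in the form we need. Least squares on smoothed data, without bandit feedback, is studied in [BRS24].

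### Contextual bandits with general rewards

With explicit exploration, regret $\tilde O(\sqrt{KT\log|\mathcal F|})$ is achievable for every finite class [FR20, SX22]. Foster et al. [FADLS18] analyze exploring algorithms through a "surprise bound" and an "implicit exploration coefficient". Disparity is a norm comparison of the same kind, with the least informative arm in the denominator.

## 3. Our Model and Preliminaries

There are $T$ rounds and $K\ge2$ arms. In round $t$ the learner sees a tuple of contexts $\mathbf x_t=(x_{1,t},\dots,x_{K,t})\in X^K$, drawn independently from a distribution $D$. It chooses an arm $a_t$ and observes
$$r_t=f(x_t)+\eta_t,\qquad x_t:=x_{a_t,t},$$
where the $\eta_t$ are independent $\mathcal N(0,1)$. The unknown function $f$ belongs to a known class $\mathcal F$ of functions $X\to[0,1]$. The *history* records all past tuples, arms and rewards. All spaces are standard Borel and all maps are measurable.

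An arm may carry a known cost, given by a function $\mathrm{cost}:X\to[0,1]$. The regret of arm $a$ is
$$\ell_f(a,\mathbf x)=\max_b\,(f-\mathrm{cost})(x_b)-(f-\mathrm{cost})(x_a).$$
Costs are allowed in Theorems 4.1 and 4.2 and are zero elsewhere.

In the Bayesian problem, $f$ is drawn from a known prior. For an algorithm $\mathtt{ALG}$, put $\Delta^A_t=\mathbb E\,\ell_f(a_t,\mathbf x_t)$ and $R_A(T)=\sum_{t\le T}\Delta_t^A$. Let $\mathrm{OPT}(T)$ be the infimum of $R_A(T)$ over all algorithms, which may know the prior, $D$ and $T$. It is nondecreasing in $T$.

### Greedy algorithms

*BayesGreedy* chooses an arm that maximizes the posterior mean of $f-\mathrm{cost}$. We write $\Delta_t^G$ and $R_G(T)$ for its regret. *FreqGreedy* maximizes $\hat f-\mathrm{cost}$, where $\hat f\in\mathcal F$ is a least-squares fit to the history, assumed to exist. Ties are broken by any fixed rule.

The *competitive ratio* $\mathrm{CR}(\mathcal F,D)$ is the supremum of $R_G(T)/\mathrm{OPT}(T)$ over priors, costs and horizons, with $0/0=1$.

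Since BayesGreedy minimizes posterior expected regret, we have the following.

**Fact 3.1.** *Any randomized rule that picks an arm from the current tuple and the first $t-1$ rounds of BayesGreedy's history has Bayesian regret at least $\Delta_t^G$.*

### Disparity and dimension

For $h:X\to\mathbb R$ and $\mathbf x\sim D$, let
$$\|h\|_{\max}^2=\mathbb E\max_a h(x_a)^2,\qquad |h|_{\min}^2=\mathbb E\min_a h(x_a)^2 .$$
The *disparity* is the least $\kappa\in[1,\infty]$ such that
$$\|f-g\|_{\max}\le\kappa\,|f-g|_{\min}\qquad\text{for all }f,g\in\mathcal F .$$

The *doubling dimension* of $\mathcal F$ in a seminorm is the least $\dim\ge1$ such that every ball in $\mathcal F$ is covered by $2^{\dim}$ balls of half the radius. The default seminorm is $\|\cdot\|_{\max}$. For $r\ge\delta$, a ball of radius $r$ contains at most $(4r/\delta)^{\dim}$ points at pairwise distances greater than $\delta$. A finite class with at least two members has $\dim\le\log_2|\mathcal F|$.

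### Data diversity

We use two perturbation models.

* **$\rho$-smoothed contexts.** Here $X$ is the closed unit ball of $\mathbb R^d$, $\rho\in(0,1]$, and $x_a=\mu_a+\rho z_a$. The tuple $\mu$ has an arbitrary distribution with $\|\mu_a\|\le1-\rho$. Given $\mu$, each $z_a$ has density at most $L$ relative to the uniform distribution on the unit ball. Truncated Gaussians are an example. The $z_a$ may be arbitrarily correlated. We call them *action-independent* if they are independent given $\mu$.
* **The Gaussian-perturbed adversary** of [KMRWW18]. Here $X=\mathbb R^d$. In each round an adversary who sees the history picks means with $\|\mu_{a,t}\|\le1$. The contexts are then drawn independently from $\mathcal N(\mu_{a,t},\rho^2I)$. This replaces the fixed distribution $D$.

### Analytic classes

Let $X$ be the closed unit ball. A class with at least two members is *analytic* if it equals $\{F(\theta,\cdot):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and $F$ is real-analytic on a neighborhood of $\Theta\times X$. Its *order* is the least integer $k\ge0$ for which there is $c>0$ with
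$$\max_{|\alpha|\le k}|\partial^\alpha(f-g)(x)|\ge c\,\|f-g\|_\infty\qquad\text{for all }f,g\in\mathcal F,\ x\in X.$$
Polynomials of degree $q$ have order at most $q$. Generalized linear models whose analytic link has a nonvanishing derivative have order at most $1$.

### A note on notation

The symbols $O(\cdot)$ and $\Omega(\cdot)$ in theorem statements hide absolute constants. The positive constants $C,c$ may change from line to line. We write $\mathbb E_f$ and $\Pr_f$ when the true reward function is $f$, and $\mathrm{osc}(f)=\sup f-\inf f$.

## 4. Statement of the Results

The first theorem assumes nothing about the form of the rewards or contexts.

**Theorem 4.1.** *Let $\mathcal F$ and $D$ be arbitrary, with disparity $\kappa$.*

*(a) If $\kappa$ and $\dim$ are finite, there is an integer $Y=O(K\cdot\dim\cdot\,\kappa^2\log2\kappa)$ such that for every prior, cost function and horizon,*
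$$R_G(T)\le 17\,Y\cdot\mathrm{OPT}(\lceil T/Y\rceil).\tag{1}$$

*(b) $\mathrm{CR}(\mathcal F,D)=\Omega(\kappa^2/\log 2\kappa)$, and $\mathrm{CR}(\mathcal F,D)=\infty$ if $\kappa=\infty$.*

Thus, in finite dimension, the competitive ratio is finite if and only if the disparity is. Perturbations guarantee this for all analytic classes.

**Theorem 4.2.** *Every analytic class has a finite order $k$. The following hold with constants $C,c$ that depend only on the class.*

*(a) For all $\rho$-smoothed contexts, (1) holds for every prior, cost function and horizon, with*
$$Y\le CK\,(KL/\rho)^{2k}\log(2KL/\rho).$$

*(b) For every $\rho$ and every law of the perturbations, some choice of deterministic means gives $\mathrm{CR}\ge c\,\rho^{-2k}/\log(2/\rho)$.*

*(c) For all $\rho$-smoothed contexts, all $f\in\mathcal F$ and $T\ge2$, FreqGreedy has expected regret at most $C(KL/\rho)^k\sqrt{T\log T}$.*

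*Remark.* The lower bounds choose the costs, and greedy may do better for a particular cost function. Natural classes need no costs: for the $[0,1]$-valued polynomials of even degree $k$, part (b) holds with zero costs (Section 7.2). The constants in Theorem 4.2 come from compactness and may be very large. All our results are statistical and ignore computation.

With independent perturbations, the constant factor becomes $1$.

**Theorem 4.3.** *Consider an analytic class and $\rho$-smoothed, action-independent contexts. Suppose the prior satisfies $\mathbb E[\mathrm{osc}(f)^{-\lambda}]\le B$ for some $\lambda>1$ and $B<\infty$. Then for all $T$,*
$$R_G(T)\le\mathrm{OPT}(T)+C\cdot\mathrm{OPT}(T)^{1-\beta}.$$
*Here $\beta>0$ depends only on $\mathcal F,\lambda$, and $C$ depends only on $\mathcal F,K,L,\rho,\lambda,B$.*

*Remark.* If $\mathcal F$ contains no constant function, then $\mathrm{osc}(f)$ is bounded below, and the theorem holds uniformly over *all* priors. The condition also holds for fully connected tanh networks of any depth, with input dimension and hidden widths at least two, under any compactly supported prior with bounded density (Lemma A.3).

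We now drop all structure. For the Gaussian-perturbed adversary, let $X_0$ be the centered ball of radius $1+\rho(\sqrt d+\sqrt{2\log(KT^2)})$. Let $\mathcal C\subset\mathcal F$ be a finite set that approximates every member of $\mathcal F$ within $1/T$ uniformly on $X_0$, and put $H=\log(T|\mathcal C|)$. For a finite class we may take $\mathcal C=\mathcal F$.

**Theorem 4.4.** *For any class $\mathcal F$, any Gaussian-perturbed adversary, any $f\in\mathcal F$ and $T\ge2$, FreqGreedy has expected regret*
$$O\big(K\Lambda\log T\big)\cdot T^{1-1/K}H^{1/K},\qquad \Lambda=\exp\Big(\rho^{-1}\sqrt{8\log (T)/K}\Big).$$
*The same bound holds for $R_G(T)$ under any prior.*

For fixed $\rho$ we have $\Lambda=T^{o(1)}$. Both the exponent of $T$ and the form of $\Lambda$ are unavoidable.

**Theorem 4.5.** *Let $d\ge2$ and $J\ge1$. In each case below there are a class of $2^J$ functions, a prior, and fixed means with Gaussian perturbations such that $\mathrm{OPT}(T)=O(J\log T)$, while both greedy algorithms have Bayesian regret*

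*(a) $\Omega\big(T^{1-1/K}J^{1/K}\big)\cdot\exp\big(\rho^{-1}\sqrt{\log(T/J)/K}\big)$, if $T/J$ exceeds a constant depending on $K,\rho$;*

*(b) $\Omega(T)$, if $\rho\le(2\log K)^{-1/2}$ and $600\le T/J\le e^{(K-1)/(2\rho^2)}/100$.*

## 5. Overview: Key Techniques

By Fact 3.1, it suffices to find *some* rule that makes good decisions from greedy's data. When $\kappa$ is finite, these data yield an accurate estimate $\hat g$ of $f$. The natural rule runs the competitor in an imaginary world with reward function $\hat g$ and copies its choice.

This rule is close to the real competitor in total variation, but that gives only an additive guarantee. The competitor may make some costly mistake with tiny probability, and a small error in $\hat g$ can multiply that probability by a large factor.

We therefore *trim* the imaginary competitor by discarding the arms it rarely chooses. An arm that is likely under $\hat g$ cannot be very unlikely under a nearby $f$. The trimmed rule chooses every arm with at most $17$ times the real competitor's probability, for every $f$ and every tuple. Such a pointwise bound can be integrated against any prior and any nonnegative loss.

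For analytic classes we need the differences $f-g$ to be anti-concentrated uniformly, even as $g\to f$ near singular parameters. The Noetherian property shows that finitely many values of $f-g$ control all its derivatives. Normalized differences therefore form a precompact family and can vanish only to bounded order.

To reach the constant $1$, we avoid simulating the competitor from scratch. A competitor with small regret agrees with greedy in most rounds, and in those rounds we give it greedy's actual reward. Only the disagreements are simulated. They are so few that no slowdown is needed.

For arbitrary classes, consider a region of probability $q$ where the estimate is wrong. With probability $q^K$ all arms fall in this region, and greedy must sample it. So the error survives for about $q^{-K}$ rounds and costs about $q$ per round. Setting $q^{-K}=T$ gives $T^{1-1/K}$.

## 6. Analysis: Competitive Guarantees

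In Sections 6.1 and 6.2, $\|\cdot\|$ is either $\|\cdot\|_{\max}$ or $\|\cdot\|_\infty$, and $\dim<\infty$ is the doubling dimension in that seminorm. We assume that for some finite $\kappa\ge1$,
$$\|f-g\|\le\kappa\,|f-g|_{\min}\qquad\text{for all }f,g\in\mathcal F.\tag{2}$$

### 6.1 Estimation from arbitrary histories

**Lemma 6.1.** *There is an absolute constant $C_0$ with the following property. Let $\nu\ge1$ and $n\ge C_0\,\nu\dim\kappa^2\log2\kappa$. There is an estimator $\hat g\in\mathcal F$ based on $n$ rounds such that, whichever algorithm collects the data,*
$$\mathbb E_f\exp\big(\nu\|\hat g-f\|^2\big)\le3\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Put $\varepsilon=1/(2\sqrt\nu)$ and $\delta=\varepsilon/(10\kappa)$. Take a maximal subset of $\mathcal F$ with pairwise distances greater than $\delta$. This net is finite. Let $\hat g$ minimize $S_n(g)=\sum_{t\le n}(r_t-g(x_t))^2$ over the net.

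Fix $f$ and a net point $g_0$ with $\|f-g_0\|\le\delta$. For a net point $g$, put $u=g-g_0$ and $v=f-g_0$. Round $t$ contributes $2u(\eta_t+v)-u^2$ to $S_n(g_0)-S_n(g)$, with $u,v$ evaluated at $x_t$. Since $|u|,|v|\le1$,
$$\mathbb E_\eta\, e^{(2u(\eta+v)-u^2)/4}=e^{-u^2/8+uv/2}\le e^{-u^2/16+v^2}\le1-\frac{u^2}{20}+2v^2 .$$
Now average over the fresh tuple. Whichever arm is chosen, (2) bounds the result by $1-\|u\|^2/(20\kappa^2)+2\delta^2$. If $\|u\|\ge\varepsilon$, this is at most $\exp(-\|u\|^2/(40\kappa^2))$. Conditioning round by round gives
$$\Pr_f[\hat g=g]\le\mathbb E_f\, e^{(S_n(g_0)-S_n(g))/4}\le\exp\Big(-\frac{n\|u\|^2}{40\kappa^2}\Big).$$

Net points with $\|u\|<\varepsilon$ satisfy $\nu\|g-f\|^2\le1$. For $j\ge0$, at most $(80\kappa2^j)^{\dim}$ net points have $2^j\varepsilon\le\|u\|<2^{j+1}\varepsilon$, and they satisfy $\nu\|g-f\|^2\le4^{j+1}$. Hence
$$\mathbb E_f\,e^{\nu\|\hat g-f\|^2}\le e+\sum_{j\ge0}\exp\Big(\dim\cdot\log(80\kappa2^j)+4^{j+1}-\frac{4^jn}{160\kappa^2\nu}\Big).$$
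This is at most $3$ when $C_0$ is large enough. ∎

### 6.2 Simulation with a multiplicative guarantee

For a distribution $q$ on the arms and $\xi\in(0,1/2]$, let $q^{[\xi]}$ be $q$ conditioned on $\{a:q(a)\ge\xi/K\}$. The discarded mass is at most $\xi$, so $q^{[\xi]}\le q/(1-\xi)$.

**Lemma 6.2.** *Let $q,q'$ be distributions on the arms.*

*(a) If $\mathrm{KL}(q\|q')\le s$, then $q^{[1/2]}(a)\le2e^{1+2Ks}\,q'(a)$ for all $a$.*

*(b) If $\mathrm{KL}(q'\|q)\le\xi^3/K$, then $q^{[\xi]}(a)\le(1-\xi)^{-3}q'(a)$ for all $a$.*

*Proof.* Only retained arms matter.

(a) The divergence is the sum over arms of the nonnegative terms $q\log(q/q')-q+q'$. So $q(a)\big(\log\frac{q(a)}{q'(a)}-1\big)\le s$. If $q(a)\ge1/(2K)$, this gives $q(a)\le e^{1+2Ks}q'(a)$.

(b) We have $\sum_a(\sqrt{q(a)}-\sqrt{q'(a)})^2\le\mathrm{KL}(q'\|q)$. If $q(a)\ge\xi/K$, the term for $a$ is therefore at most $\xi^2q(a)$. Hence $q'(a)\ge(1-\xi)^2q(a)$. ∎

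Let $Y=\lceil C_0K\dim\kappa^2\log2\kappa\rceil$. Fix an algorithm $\mathtt{ALG}$ and an integer $m\ge0$. Let $q_g(a\mid\mathbf x)$ be the probability that $\mathtt{ALG}$ chooses $a$ in round $m+1$, given that the reward function is $g$ and that round's tuple is $\mathbf x$.

**Lemma 6.3.** *There is a randomized rule that takes $Ym$ rounds of any algorithm's history and a tuple $\mathbf x$, and outputs an arm, such that*
$$\Pr_f[\text{the output on }\mathbf x\text{ is }a]\le17\,q_f(a\mid\mathbf x)\qquad\text{for all }f,\mathbf x,a.$$

*Proof.* If $m=0$, then $q_f$ does not depend on $f$, and we sample from it. Otherwise, take $\hat g$ from Lemma 6.1 with $\nu=Km$, and sample from $q_{\hat g}(\cdot\mid\mathbf x)^{[1/2]}$.

By the chain rule, the divergence between the laws of $\mathtt{ALG}$'s random seed and first $m$ rounds under $g$ and under $f$ is
$$\tfrac12\sum_{t\le m}\mathbb E_g(f-g)(x_t)^2\le \tfrac m2\|f-g\|^2.$$
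By data processing, the same bound holds for $\mathrm{KL}\big(q_g(\cdot\mid\mathbf x)\,\|\,q_f(\cdot\mid\mathbf x)\big)$. By Lemmas 6.2(a) and 6.1, the probability of output $a$ is at most
$$2e\cdot\mathbb E_f\,e^{Km\|\hat g-f\|^2}\cdot q_f(a\mid\mathbf x)\le6e\,q_f(a\mid\mathbf x)\le17\,q_f(a\mid\mathbf x).\qquad∎$$

*Proof of Theorem 4.1(a).* Let $Ym<t\le Y(m+1)$. Apply the rule of Lemma 6.3 to BayesGreedy's history and the fresh tuple $\mathbf x_t$. Multiply the inequality by $\ell_f(a,\mathbf x)\ge0$, sum over $a$, and average over $\mathbf x$ and $f$. Fact 3.1 gives $\Delta^G_t\le17\Delta^A_{m+1}$. Summing over $t\le T$ and taking the infimum over $\mathtt{ALG}$ gives (1). ∎

### 6.3 Data diversity for analytic classes

We use two standard facts.

* The ring of germs of real-analytic functions at a point of $\mathbb R^n$ is a Noetherian local ring [R93]. If $\mathfrak m$ is its maximal ideal, then $\mathfrak m^j$ consists of the germs whose derivatives of order less than $j$ vanish at the point.
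* Every ideal $I$ of a Noetherian local ring satisfies $I=\bigcap_j(I+\mathfrak m^j)$. This is Krull's intersection theorem [AM69, Chapter 10].

**Lemma 6.4.** *Let $U$ be a compact subset of a Euclidean space, let $X$ be the closed unit ball, and let $\Phi$ be real-analytic near $U\times X$. Write $h_u=\Phi(u,\cdot)$. The following hold for all $u\in U$, with constants depending only on $\Phi$ and $U$.*

*(a) There are points $y_1,\dots,y_N\in X$, independent of $u$, such that for all $x\in X$ and all multi-indices $\alpha$,*
$$|\partial^\alpha h_u(x)|\le C^{|\alpha|+1}\alpha!\,\max_i|h_u(y_i)|.$$

*(b) There is an integer $k$, independent of $u$, with $\max_{|\alpha|\le k}|\partial^\alpha h_u(x)|\ge c\|h_u\|_\infty$ for all $x\in X$.*

*(c) Let $k\ge1$ satisfy (b), and let $h_u\not\equiv0$. For $\rho$-smoothed contexts, every arm $a$ and every $\varepsilon>0$,*
$$\Pr\big[\,|h_u(x_a)|\le\varepsilon\|h_u\|_\infty\ \big|\ \mu\,\big]\le CL\,\varepsilon^{1/k}/\rho.$$

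*Proof.* (a) Fix $(u_0,x_0)\in U\times X$. Let $\mathcal O$ be the ring of germs at $u_0$, and let $I$ be the ideal generated by all the germs $\Phi(\cdot,y)$ with $y\in X$. Since $\mathcal O$ is Noetherian, finitely many of them, $\Phi(\cdot,y_1),\dots,\Phi(\cdot,y_n)$, generate $I$.

For each $j$, consider the map sending $y$ to the class of $\Phi(\cdot,y)$ in the finite-dimensional space $\mathcal O/(I+\mathfrak m^j)$. Its coordinates are linear combinations of $u$-derivatives of $\Phi$ at $(u_0,y)$, so it is smooth. It vanishes on $X$, which is the closure of its interior, so all its derivatives vanish on $X$. Thus $\partial_x^\alpha\Phi(\cdot,x_0)\in I+\mathfrak m^j$ for every $j$. By Krull's theorem, $\partial_x^\alpha\Phi(\cdot,x_0)\in I$ for every $\alpha$.

Let $(\mathcal O',\mathfrak m')$ be the ring of germs at $(u_0,x_0)$. For each $j$,
$$\Phi(u,x)-\sum_{|\alpha|<j}\partial_x^\alpha\Phi(u,x_0)\frac{(x-x_0)^\alpha}{\alpha!}\in\mathfrak m'^j,$$
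and the sum lies in $I\mathcal O'$. By Krull's theorem again, $\Phi\in I\mathcal O'$. That is,
$$\Phi(u,x)=\sum_{i\le n}\Phi(u,y_i)\,b_i(u,x)$$
near $(u_0,x_0)$, with analytic $b_i$. Cauchy's estimates for the $b_i$ give the claimed bound on a smaller neighborhood. Cover $U\times X$ by finitely many such neighborhoods and collect their points $y_i$.

(b) Suppose not. Then for each $n$ there are a normalized member $\tilde h_n=h_{u_n}/\|h_{u_n}\|_\infty$ and a point $x_n\in X$ at which all its derivatives of order at most $n$ are at most $1/n$ in absolute value.

By (a) and Arzelà–Ascoli, along a subsequence $x_n\to x_*$ and $\tilde h_n\to h$ uniformly with all derivatives. The limit satisfies $\|h\|_\infty=1$ and $|\partial^\alpha h|\le C^{|\alpha|+1}\alpha!$, and all its derivatives vanish at $x_*$. The derivative bounds imply that $h$ equals its Taylor series within a fixed distance of each point of $X$. Moving outward from $x_*$ gives $h\equiv0$, a contradiction.

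(c) Normalize $h=h_u$ so that $\|h\|_\infty=1$. By (b) and polarization, for each $x\in X$ there are $j\le k$ and a unit vector $v$ with $|\partial_v^jh(x)|\ge2c_1$, where $c_1>0$ is a constant. By (a), $|\partial_v^jh|\ge c_1$ at all points of $X$ within a constant distance of $x$. So $X$ is covered by a bounded number of convex pieces, each with its own pair $(j,v)$.

We may assume $\varepsilon<c_1$, since otherwise the claim is trivial for large $C$. A piece with $j=0$ then misses the set $\{|h|\le\varepsilon\}$. In any other piece, Lemma A.1 shows that each line parallel to $v$ meets this set in length at most $2k(\varepsilon/c_1)^{1/k}$. By Fubini, the set meets a ball of radius $\rho$ in volume at most $C\rho^{d-1}\varepsilon^{1/k}$. Given $\mu$, the context $x_a$ lies in such a ball and has Lebesgue density at most $CL\rho^{-d}$. ∎

*Proof of Theorem 4.2(a).* Apply Lemma 6.4 with $U=\Theta\times\Theta$ and $\Phi=F(\theta,x)-F(\theta',x)$. Part (b) shows that the order $k$ is finite. Part (a) with $\alpha=0$ shows that $f\mapsto(f(y_i))_{i\le N}$ is a bi-Lipschitz embedding of $(\mathcal F,\|\cdot\|_\infty)$ in $\mathbb R^N$. So the doubling dimension in $\|\cdot\|_\infty$ is bounded by a constant of the class.

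Suppose $k\ge1$ and $f\ne g$. Apply part (c) with $\varepsilon=(\rho/(2CKL))^k$ and take a union bound over the arms. With probability at least $1/2$, every arm has $|(f-g)(x_a)|>\varepsilon\|f-g\|_\infty$. Therefore
$$\|f-g\|_\infty\le C(KL/\rho)^k\,|f-g|_{\min}.\tag{3}$$
For $k=0$, (3) follows from the definition of order. This is (2) in the supremum norm, so Section 6.2 gives (1) with the stated $Y$. ∎

### 6.4 The exact leading constant: proof of Theorem 4.3

Constants here may depend on $\mathcal F,K,L,\rho,\lambda,B$. Fix an algorithm $\mathtt{ALG}$. Let $k'\ge1$ satisfy Lemma 6.4(b) for the family $F(\theta,\cdot)-s$, where $(\theta,s)\in\Theta\times[0,1]$. Choose $\gamma\in(0,1/16]$ with $\lambda(1/2-4\gamma)>1/2$, and put $\beta=\gamma/(4k')$.

Fix $t<T$ larger than a suitable constant $t_0$, and set
$$w=t^{-1/2+4\gamma},\qquad u=t^{-1/2+3\gamma},\qquad \xi=t^{-\beta}.$$
Let $y$ be the first $t$ rounds of BayesGreedy's history. By (3) and Lemma 6.1 with $\nu=ct$, there is an estimator $\hat g=\hat g(y)$ such that the event
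$$\mathcal E_1=\{\|\hat g-f\|_\infty\le\varepsilon\},\qquad \varepsilon=C\sqrt{\log (t)/t},$$
fails with probability at most $3t^{-2}$.

**Step 1: replaying the competitor.** For $g\in\mathcal F$, the *$g$-replay* of $y$ runs $\mathtt{ALG}$ on the $t$ tuples recorded in $y$. If $\mathtt{ALG}$ picks the recorded arm, it receives the recorded reward. Otherwise the round is a *disagreement*, and $\mathtt{ALG}$ receives a fresh sample from $\mathcal N(g(x),1)$, where $x$ is its chosen context. Let $q_g(\cdot\mid y,\mathbf x)$ be the law of its choice on a further tuple $\mathbf x$.

Averaged over $y$, the $f$-replay is a genuine run of $\mathtt{ALG}$ under $f$. To see this, draw a reward for every arm and round in advance, and run both algorithms on this table. BayesGreedy's choices depend only on the entries it has read. So, given $f$ and $y$, the other entries are independent and have their original laws. Consequently,
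$$\mathbb E\sum_aq_f(a\mid y,\mathbf x_{t+1})\,\ell_f(a,\mathbf x_{t+1})=\Delta^A_{t+1}.\tag{4}$$

Let $N(f,y)$ be the expected number of disagreements in the $f$-replay, given $f$ and $y$. Only disagreements contribute to the chain rule, so for every $g$,
$$\mathrm{KL}\big(q_f(\cdot\mid y,\mathbf x)\,\|\,q_g(\cdot\mid y,\mathbf x)\big)\le\tfrac12N(f,y)\,\|f-g\|_\infty^2.\tag{5}$$

**Step 2: disagreements are rare.** The event $\mathcal E_2=\{\mathrm{osc}(f)\ge w\}$ fails with probability at most $Bw^\lambda$. On this event, $\|f-s\|_\infty\ge w/2$ for every constant $s$.

Call a round a *near tie* if the values of $f$ at two of its arms are within $u$. Fix $f$ with $\mathrm{osc}(f)\ge w$ and two arms $a\ne b$. Condition on $\mu$ and $x_b$, and apply Lemma 6.4(c) to $f-f(x_b)$. This is where action-independence is used. A union bound over pairs shows that each round is a near tie with probability at most $C(u/w)^{1/k'}=Ct^{-4\beta}$.

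Let $S$ count the near ties in the first $t$ rounds, and let $\mathcal E_3=\{S\le2Ct^{1-4\beta}\}$. Since $4\beta\le1/16$, Hoeffding's inequality gives $\Pr[\mathcal E_2\setminus\mathcal E_3]\le t^{-2}$.

Let $V(f,y)$ be the total regret of BayesGreedy and the $f$-replay in these rounds, in expectation given $f$ and $y$. By Theorem 4.2(a), $\mathbb EV=R_G(t)+R_A(t)\le CR_A(t)$. Hence $\mathcal E_4=\{V\le t^{1/2+2\gamma}\}$ fails with probability at most $CR_A(t)\,t^{-1/2-2\gamma}$.

In a disagreement that is not a near tie, one of the two algorithms has regret greater than $u$. So on $\mathcal E_3\cap\mathcal E_4$,
$$N(f,y)\le S+V/u\le Ct^{1-4\beta}.$$
If $\mathcal E_1$ also holds, the right side of (5) at $g=\hat g(y)$ is at most $Ct^{-4\beta}\log t$. This is at most $\xi^3/K$ once $t_0$ is large.

**Step 3: a rule for round $t+1$.** Draw an arm from $q_{\hat g}(\cdot\mid y,\mathbf x_{t+1})^{[\xi]}$. If its $\hat g$-value is more than $2\varepsilon$ below the best $\hat g$-value, replace it by a maximizer of $\hat g$.

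On $\mathcal E_1$, the replacement never increases regret, and the final arm has regret at most $4\varepsilon$. When all four events hold, Lemma 6.2(b) bounds the law of the first draw by $(1-\xi)^{-3}q_f(\cdot\mid y,\mathbf x_{t+1})$. Regret is always at most $1$. So Fact 3.1 and (4) give
$$\begin{aligned}\Delta^G_{t+1}&\le(1-\xi)^{-3}\Delta^A_{t+1}+4\varepsilon\big(\Pr[\overline{\mathcal E_4}]+\Pr[\overline{\mathcal E_2}]\big)+4t^{-2}\\&\le(1+Ct^{-\beta})\Delta^A_{t+1}+Ct^{-1-\beta}R_A(t)+4B\varepsilon w^\lambda+4t^{-2}.\end{aligned}$$

**Step 4: summation.** By the choice of $\gamma$, the last two terms are summable in $t$. Also,
$$\sum_{t<T}t^{-1-\beta}R_A(t)\le\sum_{s\le T}\Delta_s^A\sum_{t\ge s}t^{-1-\beta}\le C\sum_{s\le T}s^{-\beta}\Delta^A_s.$$
The rounds up to $t_0+1$ contribute a constant. Writing $R=R_A(T)$, we obtain
$$R_G(T)\le R+C\sum_{s\le T}s^{-\beta}\Delta_s^A+C.$$

Suppose $R\ge1$. Since $\Delta^A_s\le1$, the terms with $s\le R$ sum to at most $CR^{1-\beta}$. The other terms sum to at most $R^{-\beta}\cdot R$. Thus $R_G(T)\le R+CR^{1-\beta}$. If $R<1$, Theorem 4.2(a) gives $R_G(T)\le CR\le CR^{1-\beta}$ directly. Taking the infimum over $\mathtt{ALG}$ completes the proof. ∎

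## 7. Lower Bounds

### 7.1 Proof of Theorem 4.1(b)

Since $\mathrm{CR}\ge1$, it suffices to prove $\mathrm{CR}=\Omega(z^2/\log z)$ for every real $z$ with $24\le z<\kappa$. Choose $f_+,f_-\in\mathcal F$ such that $h=f_+-f_-$ satisfies $s:=\|h\|_{\max}>z|h|_{\min}$. Note that $s\le1$.

Take the uniform prior on $\{f_+,f_-\}$ and the cost function $(f_++f_-)/2+|h|/4$, which has values in $[0,1]$. The net rewards are
$$v_\pm=\pm h/2-|h|/4.$$

For a tuple $\mathbf x$, put $M=\max_a|h(x_a)|$, $m=\min_a|h(x_a)|$, and
$$W=\max_av_+(x_a)+\max_av_-(x_a)+m/2.$$
One of the two maxima is at least $M/4$, and the other is at least $-3m/4$. So $W\ge(M-m)/4$, and $\bar W:=\mathbb EW>0$. Every arm satisfies
$$\ell_{f_+}(a,\mathbf x)+\ell_{f_-}(a,\mathbf x)=W+\frac{|h(x_a)|-m}2\in[W,3W].\tag{6}$$
Set $T=\lfloor z^2/(144s^2)\rfloor$, so that $T\ge z^2/(288s^2)$.

**BayesGreedy learns slowly.** Let $b_t$ be the posterior mean of the sign after $t$ rounds, and let $\tau$ be the first time that $|b_t|>1/4$. In a round $t\le\tau$, the score $b_{t-1}h/2-|h|/4$ lies between $-3|h|/8$ and $-|h|/8$. So the chosen arm has $|h|\le3m$.

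Let $P_\pm$ be the laws of the history stopped at $\tau\wedge T$. The chain rule gives $\mathrm{KL}(P_+\|P_-)\le\frac92T|h|_{\min}^2\le\frac1{32}$. By Pinsker's inequality,
$$\mathbb E|b_{\tau\wedge T}|=\mathrm{TV}(P_+,P_-)\le1/8,$$
so $\Pr[\tau\le T]\le1/2$. In each round $t\le\tau$, both signs have posterior probability at least $3/8$. By (6), $R_G(T)\ge\frac3{16}\bar WT$.

**Exploration learns quickly.** Choose the arm with the largest $|h|$ for $n=\lceil20s^{-2}\log z\rceil$ rounds. Then act optimally for the maximum-likelihood sign. This sign is wrong with probability at most the Hellinger affinity, which is
$$(\mathbb Ee^{-M^2/8})^n\le e^{-ns^2/10}\le z^{-2}.$$
By (6), $\mathrm{OPT}(T)\le3\bar W(n+Tz^{-2})=O(\bar Ws^{-2}\log z)$. Dividing the two bounds proves the claim. ∎

### 7.2 Proof of Theorem 4.2(b)

Since $\mathrm{CR}\ge1$, we may assume that $k\ge1$ and that $\rho$ is below a constant of the class. By the minimality of $k$, there are a normalized difference $h=(f-g)/\|f-g\|_\infty$ and a point $x\in X$ at which all derivatives of $h$ of order less than $k$ are at most $\rho^k$ in absolute value. Choose $x'\in X$ with $|h(x')|=1$.

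By Lemma 6.4(a) and Taylor's theorem, $|h|\le C\rho^k$ within distance $2\rho$ of $x$, and $|h|\ge1/2$ within distance $2\rho$ of $x'$. Give arm $1$ the mean $(1-\rho)x$ and the other arms the mean $(1-\rho)x'$. Then $\kappa\ge c\rho^{-k}$, and Theorem 4.1(b) applies. ∎

For the $[0,1]$-valued polynomials of even degree $k$, take $h(x)=\langle e_1,x\rangle^k/2$ and $f_\pm=\frac12\pm\frac h2-\frac h4$, with the points $0$ and $e_1$ in place of $x$ and $x'$. The cost function of Section 7.1 is then constant and can be dropped.

### 7.3 Proof of Theorem 4.5

Give arm $1$ the mean $e_1$ and the other arms the mean $-e_1$. Let $E$ be a half-space of the form $\{\langle e_1,x\rangle>b\}$. Let $p$ be its probability for arm $1$, and $q$ its probability for each other arm. Using quantiles of the second coordinate, split $E$ into $J$ cells that are equally likely for every arm.

The functions in the class equal $1/2$ outside $E$, and are constantly $0$ or constantly $1$ on each cell. The prior is uniform. An algorithm can sample each cell at its first $O(\log T)$ opportunities and then trust the rounded averages. So $\mathrm{OPT}(T)=O(J\log T)$.

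**Claim.** *Suppose $Tpq^{K-1}\le J/100$ and $n:=Tp(1-q)^{K-1}/J\ge100$. Then both greedy algorithms have Bayesian regret at least $nJ/50$.*

*Proof.* Draw in advance the reward that each cell returns when first sampled. Call a cell *deceptive* if its value is $1$ and this reward is below $1/2$. Each cell is deceptive with probability greater than $0.15$.

Both the posterior and the least-squares problem decompose over cells. After one sample of a deceptive cell, both algorithms value it below $1/2$. They can therefore sample it a second time only in a round where all $K$ contexts lie in $E$. The expected number of such rounds is at most $J/100$.

Call a cell *frequent* if there are at least $n/2$ rounds in which arm $1$ lies in it and all other arms lie outside $E$. By Chebyshev's inequality, a cell fails to be frequent with probability at most $4/n\le0.04$.

In expectation, at least $(0.15-0.01-0.04)J=J/10$ cells are thus deceptive, frequent, and sampled at most once. Each causes regret at least $(n/2-1)/2\ge n/5$, in disjoint sets of rounds. ∎

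In both parts of the theorem we will have $q\le1/K$. Then $(1-q)^{K-1}\ge1/e$, and the claim gives regret $\Omega(Tp)$. Let $Q$ be the standard Gaussian upper tail.

For (a), put $\delta=2/\rho$. Choose $E$ so that $p=Q(u)$ and $q=Q(u+\delta)$ satisfy $pq^{K-1}=J/(100T)$. As $T/J\to\infty$, we have $Ku^2/2\sim\log(T/J)$. So for large $T/J$ we have $u\ge\sqrt{\log(T/J)/K}$ and $q\le1/K$. Since $Q(u+\delta)\le e^{-u\delta}Q(u)$,
$$p\ge\Big(\frac J{100T}\Big)^{1/K}e^{u\delta(K-1)/K}\ge\frac1{10}\Big(\frac JT\Big)^{1/K}e^{u/\rho}.$$
This also gives $n\ge100$ for large $T/J$, and (a) follows.

For (b), take $b=0$. Then $p\ge1/2$ and $q\le e^{-1/(2\rho^2)}\le1/K$. The stated range of $T/J$ gives both hypotheses of the claim. ∎

## 8. Least Squares and Arbitrary Classes

Suppose each tuple is drawn from a member of a set $\mathcal D$ of distributions, chosen as a function of the history. Suppose each context falls outside a set $X_0$ with probability at most $1/(KT^2)$. Define $\mathcal C$ and $H$ from $X_0$ as in Section 4, and put
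$$m(h)=\inf_{D\in\mathcal D}\mathbb E_D\min_ah(x_a)^2,$$
$$\omega(v)=\sup\Big\{\mathbb E_D\max_a|h(x_a)|\ :\ D\in\mathcal D,\ h\in\mathcal F-\mathcal F,\ m(h)\le v\Big\}.$$

**Lemma 8.1.** *Let $1\le t<T$, and let $\hat f$ be a least-squares fit to $t$ rounds collected by any algorithm. For every $f\in\mathcal F$, acting greedily on $\hat f$ in round $t+1$ has expected regret at most $2\omega(CH/t)+C/T$, where $C$ is an absolute constant.*

*Proof.* Let $S_t$ be the squared loss, as in Lemma 6.1. Let $g\in\mathcal C$ and $h=g-f$. We have $\mathbb E_\eta e^{(2h\eta-h^2)/4}=e^{-h^2/8}\le1-h^2/10$. Conditioning round by round gives
$$\mathbb E_f\,e^{(S_t(f)-S_t(g))/4}\le e^{-t\,m(h)/10}.$$
Put $b=2+4\sqrt{\log T}$. By Markov's inequality and a union bound, the following holds with probability at least $1-1/T$: every $g\in\mathcal C$ with $S_t(g)\le S_t(f)+b$ has $m(g-f)\le CH/t$.

With probability at least $1-3/T$, all past contexts lie in $X_0$ and all past noise terms have absolute value at most $2\sqrt{\log T}$. In that case, the element $g\in\mathcal C$ approximating $\hat f$ satisfies $S_t(g)\le S_t(\hat f)+b\le S_t(f)+b$.

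The regret in round $t+1$ is at most $2\max_a|(\hat f-f)(x_{a,t+1})|\le2$. Replacing $\hat f$ by $g$ changes the expectation of this bound by $O(1/T)$. The failure events contribute another $O(1/T)$. ∎

*Proof of Theorem 4.2(c).* Take $X_0=X$ and $\mathcal D=\{D\}$. Finite doubling dimension in $\|\cdot\|_\infty$ allows $H\le C\log T$. By (3), $\omega(v)\le C(KL/\rho)^k\sqrt v$. Now sum Lemma 8.1 over $t$. ∎

*Proof of Theorem 4.4.* Gaussian concentration shows that the ball $X_0$ of Section 4 has the required property. Let $v\in[1/T,1]$, and let $h\in\mathcal F-\mathcal F$ have $m(h)\le v$. For $s\in(0,1]$, put
$$q(s)=\min_{\|\mu\|\le1}\ \Pr_{x\sim\mathcal N(\mu,\rho^2I)}\big[|h(x)|>s\big].$$
The arms are independent, so $s^2q(s)^K\le m(h)\le v$. Hence
$$q(s)\le\bar q(s):=\min\{1,(v/s^2)^{1/K}\}.$$

Since $\bar q(s)\ge T^{-1/K}$, Lemma A.2 gives $\Pr[|h(x)|>s]\le\Lambda\bar q(s)$ for *every* mean in the unit ball. Summing over arms and integrating over $s$,
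$$\omega(v)\le K\Lambda\int_0^1\bar q(s)\,ds\le K\Lambda\Big(\sqrt v+v^{1/K}\int_{\sqrt v}^1\frac{ds}s\Big)\le K\Lambda\,v^{1/K}(1+\log T).$$
The final bound is trivial for $v>1$. Summing Lemma 8.1 over $t$, with $\sum_{t\le T}t^{-1/K}\le2T^{1-1/K}$, proves the claim for FreqGreedy.

Lemma 8.1 also applies to the data collected by BayesGreedy. Fact 3.1 remains valid because the adversary sees only the history. This proves the claim for BayesGreedy. ∎

*Remark.* Suppose instead that the tuples come from a fixed $D$ on an arbitrary space, and that the arms are i.i.d. given a latent variable, such as the current user. Jensen's inequality gives $m(h)\ge s^2\Pr[|h(x_1)|>s]^K$. So the same proof works with $X_0=X$ and $\Lambda=1$, with no perturbations at all.

## Appendix A. Auxiliary Lemmas

The first lemma is the classical sublevel set estimate; see, e.g., [CCW99].

**Lemma A.1.** *Let $\varphi$ be $C^j$ on a compact interval, with $j\ge1$ and $|\varphi^{(j)}|\ge c_1>0$. Then $\{|\varphi|\le\varepsilon\}$ has length at most $2j(\varepsilon/c_1)^{1/j}$.*

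*Proof.* If this closed set has length $l>0$, it contains points $t_0<\dots<t_j$ with consecutive gaps at least $l/j$. By the mean value theorem, the divided difference $\sum_i\varphi(t_i)/\prod_{n\ne i}(t_i-t_n)$ has absolute value at least $c_1/j!$. Its absolute value is also at most
$$\varepsilon\,(j/l)^j\sum_{i=0}^j\frac1{i!\,(j-i)!}=\frac{\varepsilon\,(2j/l)^j}{j!}.$$
Comparing the two bounds gives the claim. ∎

**Lemma A.2.** *Let $P,P'$ be Gaussian laws with covariance $\rho^2I$ and means in the unit ball. If $P'(E)\le q$ and $q\ge T^{-1/K}$, then $P(E)\le\Lambda q$.*

*Proof.* Put $\delta=2/\rho$. For $r>1$ we have $\mathbb E_{P'}(dP/dP')^r\le e^{r(r-1)\delta^2/2}$. By Hölder's inequality,
$$P(E)\le q^{1-1/r}e^{(r-1)\delta^2/2}\le q\exp\Big(\frac{\log T}{Kr}+\frac{(r-1)\delta^2}2\Big).$$
Take $r=1+\delta^{-1}\sqrt{2\log(T)/K}$. ∎

**Lemma A.3.** *Let $z_1=W_1x+b_1$ and $z_{i+1}=W_{i+1}\tanh(z_i)+b_{i+1}$ for $i<n$. Let $z_n$ be scalar, and put $f(x)=1/(1+e^{-z_n})$. Suppose every $W_i$ has at least two columns, and the prior on the weights and biases has compact support and bounded density. Then $\mathbb E[\mathrm{osc}(f)^{-3/2}]<\infty$.*

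*Proof.* Lemma 6.4(a), applied to the family $f-s$ with $s=f(0)$, gives $\|\nabla f(0)\|\le C\,\mathrm{osc}(f)$. So it suffices to show that $\|\nabla f(0)\|^{-3/2}$ is Lebesgue integrable over bounded sets of parameters.

Replace each coordinate $b_i$ by the value of $z_i$ at $x=0$. This triangular change of variables preserves volume and boundedness. In the new coordinates,
$$\nabla f(0)=W_1^\top D_1W_2^\top D_2\cdots W_n^\top D_n,$$
where the $D_i$ are diagonal, do not depend on the weights, and have diagonal entries bounded below by a positive constant.

Let $W$ range over a Frobenius ball of matrices with at least two columns. Rotation invariance gives $\int\|W^\top y\|^{-3/2}\,dW\le C\|y\|^{-3/2}$, because $\|\cdot\|^{-3/2}$ is locally integrable in dimension at least two. Integrating over $W_1,W_2,\dots,W_n$ in this order proves the lemma. ∎
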